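# Bayesian Fictitious Play in Oligopoly: A Stability Threshold for Value-at-Risk and Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Bayesian fictitious play, Cournot firms learn both the mean and the variance of their rivals' supply. For identical mean–variance firms facing linear demand, Yazar showed that the Cournot–Nash equilibrium is locally stable for any number $M$ of firms, provided that best replies have slope $-\rho>-1$. We show how far this result extends to value-at-risk, mean–standard deviation and law-invariant coherent risk measures. Each criterion acts through one number $\gamma$, the premium it charges for a standard normal risk. We give a closed-form threshold $\gamma^*\sim\sqrt{8/(\rho M)}$ and prove that the equilibrium is unstable whenever $\gamma\ge\gamma^*$. Thus any positive premium destabilizes a large enough market. The threshold is exact for $M\ge11$, and for $M\ge7$ when costs are convex. With linear costs and 95% value-at-risk, the equilibrium is stable if and only if there are at most nine firms. At or above the threshold, for every prior, a suitable cost drift of arbitrarily small total size prevents convergence. We also prove a lower bound $t^{-\mu}$, with explicit $\mu<1/2$, on the output gap of every convergent path when $\gamma>0$ and costs are constant. Common priors attain this exponent below the threshold.

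**Keywords:** Bayesian learning; Cournot model; fictitious play; value-at-risk; coherent risk measures; instability

## 1. Introduction

Whether firms can learn the Cournot–Nash equilibrium may depend on how many of them there are. Theocharis [1] found that best response dynamics, with linear demand and costs, lose asymptotic stability as soon as there are three firms. Fictitious play averages over the whole past, and this averaging removes the difficulty [2].

Yazar [3] extended the positive result to risk-averse firms. Each firm holds a normal-inverse gamma prior on its rivals' supply and maximizes expected profit minus a multiple of its variance. The resulting condition for local stability involves neither the number of firms nor the degree of risk aversion. That paper proposes other forms of risk preference as a subject for further study.

We show that the conclusion depends on the use of the variance. Near equilibrium, a variance is of second order in the firms' forecast errors. Value-at-risk and coherent risk measures [4] charge a premium of first order, in the sense of Segal and Spivak [5]. An uncertain firm cuts its output, the cut surprises its rivals, and their uncertainty grows. With a first-order premium, this loop is equally strong at every distance from equilibrium, and each additional firm strengthens it.

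*Related Work:* The closest result on fictitious play is due to Liang, Mohammadi and Zhang [6]. They study nonlinear evaluations of empirical beliefs when one player has two actions. They give convergence conditions, and a $2\times3$ game in which conditional value-at-risk produces a periodic orbit in continuous time. Wang et al. [7] and Tao and Xu [8] prove convergence results for risk-averse learners whose risk is exogenous. Here, the risk is generated by the learning process itself.

The idea that estimated risk can feed on itself is known in finance. Daníelsson, Shin and Zigrand [9] simulate it for value-at-risk constraints, and Aymanns and Farmer [10] obtain leverage cycles from it. Branch and Evans [11] and Chiarella et al. [12] study variance learning in asset and cobweb markets. To our knowledge, no exact stability threshold or convergence exponent was known for Bayesian oligopolists with first-order risk aversion.

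*Contributions:* We work with the discrete-time process of [3], with identical firms and possibly different priors. We prove instability at and above an explicit threshold (Theorem 1). We prove stability below it when $\rho\gamma<1$ (Theorem 2), a restriction that is automatic for $M\ge11$. For convex costs and $M\ge7$, the same threshold decides whether convergence survives small drifts in costs (Theorem 3). Finally, we bound the speed of every convergent path (Theorem 4). The usual eigenvalue test is unavailable, because the dynamics are not differentiable at equilibrium.

Section 2 describes the model, and Section 3 establishes the threshold. Section 4 treats cost drift and the speed of learning. Section 5 gives numerical values, and Section 6 concludes.

## 2. Cournot Model and Previous Work

There are $M\ge2$ firms. The price is $a-bQ$, where $Q$ is total output and $b>0$. Each firm chooses $q\ge0$ at cost $cq^2+dq$, with $d<a$. Throughout, we assume the stability condition of [3]:
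$$\rho=\frac{b}{2(b+c)}\in(0,1).$$
The unique Cournot–Nash output is $q^*=(a-d)/((M+1)b+2c)$. Put $Q^*=Mq^*$ and $\nu^*=(M-1)q^*$.

### 2.1. Bayesian Fictitious Play

Firm $i$ regards its rivals' total output $Q_{-i,t}$ as normal with unknown mean and variance. Its normal-inverse gamma prior has parameters $\nu_{i,0}\in\mathbb R$, $\kappa_{i,0}>0$, $\alpha_{i,0}>1$ and $\beta_{i,0}>0$. With forecast error $e_{i,t}=Q_{-i,t}-\nu_{i,t}$, the standard conjugate updates [13] are $\kappa_{i,t}=\kappa_{i,0}+t$, $\alpha_{i,t}=\alpha_{i,0}+t/2$ and
$$\nu_{i,t+1}=\nu_{i,t}+\frac{e_{i,t}}{\kappa_{i,t}+1},\qquad \beta_{i,t+1}=\beta_{i,t}+\frac{\kappa_{i,t}e_{i,t}^2}{2(\kappa_{i,t}+1)}.\tag{1}$$
The predictive law is Student with $2\alpha_{i,t}$ degrees of freedom, mean $\nu_{i,t}$ and variance $\sigma_{i,t}^2=\beta_{i,t}(\kappa_{i,t}+1)/((\alpha_{i,t}-1)\kappa_{i,t})$. Hence
$$\sigma_{i,t+1}^2=A_{i,t}\sigma_{i,t}^2+B_{i,t}e_{i,t}^2,\qquad A_{i,t}=1-\tfrac1t+O(t^{-2}),\quad B_{i,t}=\tfrac1t+O(t^{-2}).\tag{2}$$

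Fix the weights $\kappa_{i,0},\alpha_{i,0}$. The state is $\xi_t=(z_{i,t},\sigma_{i,t})_{i\le M}$, where $z_{i,t}=\nu_{i,t}-\nu^*$, and the equilibrium is $\xi=0$.

We use the usual notion of stability for time-varying systems. The equilibrium is *stable* if, for every starting date $T$ and every $\varepsilon>0$, all sufficiently small $\xi_T$ give $|\xi_t|<\varepsilon$ for all $t\ge T$. It is *locally asymptotically stable* if, in addition, all sufficiently small $\xi_T$ give $\xi_t\to0$. Starting at a later date amounts to starting with larger prior weights.

### 2.2. Risk Criteria

In [3], a firm maximizes $E[\pi]-\gamma_2\operatorname{Var}[\pi]$, where $\pi$ is its profit. We let it maximize a law-invariant functional $U(\pi)$ satisfying
$$U(m+sX)=m+sU(X)\qquad(m\in\mathbb R,\ s\ge0).$$
Let $Z$ be standard normal, and let $Z_n$ be Student with $n>2$ degrees of freedom, scaled to unit variance. We assume that $U(Z_n)\le0$ and $U(Z_n)=U(Z)+O(n^{-1/2})$, and we set
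$$\gamma=-U(Z)\ge0.$$
These assumptions cover the following criteria.

- **Mean minus $\gamma$ standard deviations.**
- **Minus value-at-risk at level $p\ge1/2$.** Here $\gamma=\Phi^{-1}(p)$. Student and normal quantiles differ by $O(1/n)$ ([14], 26.7.5).
- **Minus any law-invariant coherent risk measure that is finite on $L^2$.** A finite convex monotone functional on $L^2$ is continuous ([15], Proposition 3.1), so a sublinear one is Lipschitz. Write $Z_n=Z\sqrt W$ with $W=(n-2)/\chi_n^2$ independent of $Z$. Then $\|Z_n-Z\|_2^2\le E(W-1)^2=2/(n-4)$ for $n>4$. Symmetry and subadditivity give $U(Z_n)\le0$.

The predictive law is symmetric, so $U(\pi)=E[\pi]-\gamma_{i,t}bq\sigma_{i,t}$, where $0\le\gamma_{i,t}=\gamma+O(t^{-1/2})$. The optimal output is therefore
$$q_{i,t}=\max\{0,\ q^*-\rho(z_{i,t}+\gamma_{i,t}\sigma_{i,t})\}.\tag{3}$$

Every trajectory is bounded. Indeed, outputs are nonnegative, so the means $\nu_{i,t}$ are bounded below, and (3) bounds the outputs above. The means and forecast errors are then bounded, so $\beta_{i,t}=O(t)$ and $\sigma_{i,t}=O(1)$.

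## 3. Bayesian Fictitious Play and First-Order Risk Aversion

Put
$$N=(M-1)\rho,\qquad L=N+1,\qquad \Theta=N\gamma.$$
The analysis rests on the cubic $G$ and the function $h$ given by
$$G(v)=\tfrac12(\Theta-v)(v^2-1)-Lv,\qquad h(v)=v+\frac{2Lv}{v^2-1}.$$
For $v\ne\pm1$ we have $G(v)=\tfrac12(v^2-1)(\Theta-h(v))$.

On $(1,\infty)$, the minimum of $h$ is at $v=\sqrt{1+2\lambda}$, where $\lambda>0$ solves $\lambda^2=L(1+\lambda)$. We define the threshold by
$$\gamma^*=\frac1N\min_{v>1}h(v)=\frac{(1+2\lambda)^{3/2}}{N(1+\lambda)},\qquad \lambda=\frac{L+\sqrt{L^2+4L}}2.\tag{4}$$
For each $v>1$, the ratio $h(v)/N$ is strictly decreasing in $N$. Thus $\gamma^*$ is strictly decreasing in $M$, and (4) gives $\gamma^*\sim\sqrt{8/(\rho M)}$ as $M\to\infty$.

The function $h$ is negative on $(-\infty,-1)\cup(0,1)$ and decreases from $+\infty$ to $0$ on $(-1,0]$. Also, $G(\pm1)\neq0$. Hence $G$ has exactly one root $-u$ in $(-1,0]$, and *it has no other real root when $\gamma<\gamma^*$*. With $\mu=(1-u^2)/2$, the equation $G(-u)=0$ reads
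$$(\Theta+u)\mu=Lu,\qquad\text{equivalently}\qquad \Theta\mu=(L-\mu)\sqrt{1-2\mu}.\tag{5}$$

### 3.1. Instability at and above the Threshold

Bars denote averages over firms. Convexity of the standard deviation yields linear inequalities for these averages, however much the firms disagree.

**Lemma 1.** *Fix $v<\Theta$, and put $\omega=\Theta-v$ and $\ell_t=L\bar z_t+\omega\bar\sigma_t$. At every sufficiently large date $t$ at which all outputs are positive,*
$$\bar z_{t+1}=\bar z_t-\frac{\ell_t+v\bar\sigma_t}{t}+O(t^{-3/2}\bar\sigma_{t+1}),\tag{6}$$
$$\ell_{t+1}\ge\Big(1+\frac{v\omega-L}{t}\Big)\ell_t+\frac{G(v)}t\bar\sigma_t-O(t^{-3/2}\bar\sigma_{t+1}).\tag{7}$$
*The constants, and the meaning of "sufficiently large", depend only on $v$, $M$, $\rho$, $U$ and the weights.*

**Proof.** By (3),
$$\bar e_t=-(L\bar z_t+\Theta\bar\sigma_t)+O(t^{-1/2}\bar\sigma_t)=-(\ell_t+v\bar\sigma_t)+O(t^{-1/2}\bar\sigma_t).$$
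By (2), $\sigma_{i,t}\le2\sigma_{i,t+1}$ and $|e_{i,t}|\le2t^{1/2}\sigma_{i,t+1}$ for large $t$. Averaging (1) now gives (6).

Apply the Cauchy–Schwarz inequality to (2), with the unit vector $(\sqrt{1-B_{i,t}v^2},-v\sqrt{B_{i,t}})$:
$$\begin{aligned}\sigma_{i,t+1}&\ge\sqrt{A_{i,t}(1-B_{i,t}v^2)}\,\sigma_{i,t}-B_{i,t}ve_{i,t}\\&=\Big(1-\frac{1+v^2}{2t}\Big)\sigma_{i,t}-\frac vte_{i,t}+O(t^{-3/2}\sigma_{i,t+1}).\end{aligned}$$
Average over $i$, multiply by $\omega$, and add $L$ times (6). This gives (7). □

**Theorem 1.** *Let $\gamma\ge\gamma^*$. There is a date $T_0$, depending only on $M$, $\rho$, $U$ and the weights, with the following property. If $T\ge T_0$, $\bar\nu_T\ge\nu^*$ and $\bar\sigma_T>0$, then some firm produces zero at some date $t\ge T$. In particular, the equilibrium is unstable.*

**Remark 1.** Suppose that the firms share a prior with sufficiently large weights, exactly the correct mean $\nu^*$, and an arbitrarily small predictive variance. They then act alike, so the theorem says that the whole market shuts down at some date.

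**Proof.** We use $\ell_t$ as a Chetaev function. Take $v=\sqrt{1+2\lambda}$. Since $\Theta\ge h(v)=v+Lv/\lambda$, we have
$$\omega>0,\qquad G(v)=\lambda\omega-Lv\ge0,\qquad v\omega-L\ge\frac{L(1+\lambda)}\lambda=\lambda.$$
Suppose that all outputs stay positive from date $T$ on. We prove by induction that
$$\ell_t>0\quad\text{and}\quad\omega\bar\sigma_t\le t^{1/4}\ell_t.\tag{8}$$
This holds at $T$, because $\bar z_T\ge0$ and $\bar\sigma_T>0$.

Assume (8) at date $t$. Put $\hat\ell=\ell_{t+1}+Ct^{-3/2}\bar\sigma_{t+1}$, where $C$ bounds both the error constant in (7) and $L$ times that in (6). By (7), $\hat\ell\ge(1+\lambda/t)\ell_t>0$. Using (6) and $Lv\le\lambda\omega$, we obtain
$$\begin{aligned}\omega\bar\sigma_{t+1}=\ell_{t+1}-L\bar z_{t+1}&\le\hat\ell+\Big(1+\frac\lambda t\Big)(\omega\bar\sigma_t-\ell_t)+\frac{L+\lambda}t\ell_t\\&\le\Big(t^{1/4}+\frac{L+\lambda}t\Big)\hat\ell.\end{aligned}$$
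Substituting this in the definition of $\hat\ell$ gives $\ell_{t+1}\ge(1-O(t^{-5/4}))\hat\ell$. If $T_0$ is large, it follows that $\ell_{t+1}>0$ and
$$\omega\bar\sigma_{t+1}\le\big(t^{1/4}+O(1/t)\big)\ell_{t+1}\le(t+1)^{1/4}\ell_{t+1}.$$
This proves (8).

We have also shown that $\ell_{t+1}\ge(1-O(t^{-5/4}))(1+\lambda/t)\ell_t$. Thus $\ell_t$ grows at least like a positive multiple of $t^\lambda$, which contradicts boundedness. Some firm therefore produces zero. By (3), the state at that date lies outside a fixed neighborhood of $0$, however small $\xi_T$ was. □

### 3.2. Stability below the Threshold

For the converse, we use the ordinary differential equation method [16], with a rescaling similar to that of Borkar and Meyn [17]. In logarithmic time $s$, the limiting system is
$$z_i'=e_i,\qquad(\sigma_i^2)'=e_i^2-\sigma_i^2,\tag{9}$$
where
$$e_i=\sum_{j\ne i}\max\{-K,-\rho(z_j+\gamma\sigma_j)\}-z_i.$$
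The cutoff $K\in(0,\infty]$ represents the constraint $q\ge0$. We do not need uniqueness of solutions.

**Lemma 2.** *Let $\xi^k$ be trajectories, let $t_k\to\infty$, and suppose that the numbers $r_k=|\xi^k_{t_k}|$ are positive and bounded. Suppose that the functions*
$$s\mapsto\xi^k_{\lceil t_k\exp s\rceil}/r_k$$
*are uniformly bounded, for large $k$, on each compact subset of $(-\infty,0]$. Then a subsequence converges locally uniformly to a solution of (9) on $(-\infty,0]$, with $|\xi(0)|=1$ and $K=\lim q^*/r_k$.*

**Proof.** Pass to a subsequence along which $q^*/r_k$ converges in $(0,\infty]$. In the coordinates $(z_i,\sigma_i^2)$, the vector field (9) is continuous. After rescaling, (1)–(3) form its Euler scheme with step $\log(1+1/t)$, up to an error $o(1/t)$ per step, uniformly on bounded sets. The linear interpolations are therefore equicontinuous on compact intervals. Apply the Arzelà–Ascoli theorem and pass to the limit in the integral form of (9). □

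We now classify the solutions on $(-\infty,0]$. Every bounded solution satisfies
$$\sigma_i(s)^2=\int_{-\infty}^s\exp(r-s)\,e_i(r)^2\,dr.\tag{10}$$
Call a solution *symmetric* if $(z_i,\sigma_i)$ does not depend on $i$.

**Lemma 3.** *Let $\rho\gamma<1$, and let either $K=\infty$ or $c\ge0$. Then every bounded solution of (9) on $(-\infty,0]$ is symmetric.*

**Proof.** Fix $i,j$, and put $m=z_i-z_j$ and $\delta=\sigma_i-\sigma_j$. Then
$$m'=e_i-e_j=-m+\tau\rho(m+\gamma\delta)$$
for some $\tau=\tau(s)\in[0,1]$, with $\tau=1$ if $K=\infty$. Define
$$D(s)=\int_{-\infty}^s\exp(r-s)\,m'(r)^2\,dr.$$
By (10) and the triangle inequality in $L^2$, $|\delta|\le\sqrt D$. For $w>0$, the function $V=D+wm^2$ satisfies
$$V'=(m'+wm)^2-w^2m^2-D.\tag{11}$$
At $\tau=1$, the right side is at most
$$\big(|w-1+\rho|\,|m|+\rho\gamma\sqrt D\big)^2-w^2m^2-D.$$
This quadratic form in $(|m|,\sqrt D)$ is negative definite at $w=1-\rho$. Fix $w$ slightly larger than $1-\rho$, so that it remains negative definite.

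At $\tau=0$, the right side of (11) equals $-(2w-1)m^2-D$. This is negative definite if $c\ge0$, since then $\rho\le1/2$. The right side of (11) is convex in $\tau$, so under either hypothesis $V'\le-\epsilon V$ for some $\epsilon>0$. As $V$ is bounded on $(-\infty,0]$, it vanishes. □

**Lemma 4.** *Let $(z,\sigma)$ be a nonzero symmetric solution of (9) on $(-\infty,0]$.*

*(a) If it is bounded, then it tends to $0$ as $s\to-\infty$.*

*(b) If $\gamma<\gamma^*$ and the cutoff is never active, then $e=u\sigma$ and $\sigma(s)=\sigma(0)\exp(-\mu s)$.*

*Consequently, for $\gamma<\gamma^*$ the only bounded symmetric solution is zero.*

**Proof.** Since $|(z^2+\sigma^2)'|\le C(z^2+\sigma^2)$, the solution never vanishes. Moreover, $\sigma>0$ everywhere. Indeed, $\exp(s)\sigma^2$ has derivative $\exp(s)e^2$, so $\sigma(s_0)=0$ would force $\sigma=e=0$ before $s_0$. These two equalities imply $z=0$.

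The ratio $v=-e/\sigma$ is thus locally Lipschitz, and $\sigma'/\sigma=(v^2-1)/2$. Where the cutoff is inactive, $e=-Lz-\Theta\sigma$, which gives
$$v'=G(v).$$
Almost everywhere on the set where it is active, $e'=-e$, which gives $v'=-v(1+v^2)/2$.

(a) Both expressions for $v'$ are negative for $0<v\le1$. Hence, once $v\le0$, it remains so. It follows that $e=z'$ does not change sign on some half-line $(-\infty,s_0]$. Since $z$ is bounded, $e$ is integrable there, and $z$ has a limit at $-\infty$. As $e$ is bounded, (10) gives $\sigma\to0$. Then $e$ also has a limit, which must be $0$. This forces $z\to0$.

(b) The cubic $G$ has a negative leading coefficient and the single real root $-u$. Every nonconstant solution of $v'=G(v)$ therefore blows up in finite backward time. Thus $v\equiv-u$, and $\sigma'/\sigma=-\mu$.

Finally, by (a), a bounded nonzero solution has an inactive cutoff on some half-line $(-\infty,s_1]$. By (b), applied on that half-line, it is unbounded. This is a contradiction. □

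**Theorem 2.** *If $\gamma<\gamma^*$ and $\rho\gamma<1$, then the equilibrium is locally asymptotically stable. If also $c\ge0$, then play converges to it from every prior.*

**Proof.** By Lemmas 3 and 4, system (9) has no bounded nonzero solution on $(-\infty,0]$ when $K=\infty$ or $c\ge0$. We show that each possible failure would produce such a solution.

Each step multiplies $|\xi|$ by at most a constant $C>1$. Suppose that stability fails for a starting date $T$. For each large $k$, there is then a trajectory with $|\xi^k_T|<C^{-k}/k$ that reaches $|\xi|\ge1/k$. Let $t_k$ be the first date at which it does so. Then $t_k\ge T+k$ and $r_k\le C/k$, and the rescaled paths are bounded by $1$. Lemma 2 gives a bounded nonzero solution with $K=\infty$.

Suppose next that local attraction fails. By stability, there are trajectories $\xi^k$ with $\limsup_t|\xi^k_t|>0$ and $\sup_t|\xi^k_t|\to0$. Choose $t_k\ge k$ so that $|\xi^k_t|\le2|\xi^k_{t_k}|$ for all $t\ge t_k/k$. Lemma 2 again gives a bounded nonzero solution with $K=\infty$.

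Finally, let $c\ge0$. Any trajectory is bounded. If it does not tend to $0$, the same choice of dates gives a bounded nonzero solution with $K<\infty$. □

**Corollary 1.** *Suppose that $M\ge11$, or that $M\ge7$ and $c\ge0$, or that $\rho\gamma<1$. Then the equilibrium is locally asymptotically stable if and only if $\gamma<\gamma^*$.*

**Proof.** It suffices to check that $\rho\gamma^*\le1$ in the first two cases, that is, $\min_{v>1}h(v)\le M-1$. Since $L<M$, we have $h(5)<5+5M/12\le M-1$ for $M\ge11$. If $c\ge0$, then $L\le(M+1)/2$, so $h(3)\le3+3(M+1)/8\le M-1$ for $M\ge7$. □

**Remark 2.** Keeping the variance penalty of [3] does not restore stability. Let the firms maximize $U(\pi)-\gamma_2\operatorname{Var}[\pi]$ with $\gamma_2\ge0$. The output (3) is then divided by $1+2\rho b\gamma_2\sigma_{i,t}^2$, a change of order $\sigma_{i,t}^2$ near equilibrium. This change disappears in Lemma 2 when $r_k\to0$, so the local part of Theorem 2 still holds. The case $U=E$ is Theorem 2 of [3].

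Now let $\gamma>\gamma^*$ and $v=\sqrt{1+2\lambda}$, so that $G(v)>0$. In the ball $|\xi|\le\varepsilon$, inequality (7) holds with error $O((\varepsilon+t^{-1/2})\bar\sigma_{t+1}/t)$. For small $\varepsilon$ and large $t$, this error is at most $G(v)\bar\sigma_{t+1}/(2t+2)$. The quantity $\ell_t+G(v)\bar\sigma_t/(2t)$, once positive, then grows by a factor of at least $1+\lambda/t$ at each step, so the path leaves the ball. Thus, *subtracting any positive multiple of the standard deviation from the criterion of [3] makes the equilibrium unstable for all large $M$.*

## 4. Cost Drift and the Speed of Learning

Theorem 1 concerns beliefs with large weights. Every prior acquires such weights over time, so a small but late rise in costs can trigger the same mechanism. Let the common cost parameter be $d_t$, known to the firms at date $t$. We write $q^*(d)$, $\nu^*(d)$ and $Q^*(d)$ for the equilibrium values at cost $d$.

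**Theorem 3.**

*(i) Let $c\ge0$, $\rho\gamma<1$ and $\gamma<\gamma^*$. For every prior and every sequence $d_t\to d_\infty<a$, all outputs converge to $q^*(d_\infty)$.*

*(ii) Let $\gamma\ge\gamma^*$. For every prior and every $\varepsilon\in(0,a-d)$, there is a nondecreasing sequence $d_t\in[d,d+\varepsilon]$ along which the output vector does not converge. If also $c\ge0$ and $\rho\gamma<1$, the sequence can be chosen so that*
$$\liminf_t Q_t=0\qquad\text{and}\qquad\limsup_tQ_t\ge Q^*(d_\infty).$$

**Proof.** (i) Measure $z$ from $\nu^*(d_\infty)$. Trajectories remain bounded, and the drift changes (3) by $o(1)$. Lemma 2 therefore remains valid when $r_k$ is bounded away from zero. The last step in the proof of Theorem 2 now applies.

(ii) We construct the sequence in stages, starting at cost $d$. In stage $k\ge1$, let $d'$ be the current cost plus $\varepsilon2^{-k}$. Wait for a new date $T\ge T_0$ with $\bar\nu_T\ge\nu^*(d')$. At that date, raise the cost to $d'$ and hold it there until some firm produces zero. By Theorem 1, this happens in finite time, and the stage then ends.

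If the outputs converged, (1) and (2) would give $e_{i,t}\to0$ and $\sigma_{i,t}\to0$. The limit would then be the Cournot–Nash equilibrium for $d_\infty$. If some stage waits forever, this is impossible because $\bar\nu_t<\nu^*(d')<\nu^*(d_\infty)$ for all large $t$. If every stage ends, it is impossible because some firm produces zero infinitely often.

Now let $c\ge0$ and $\rho\gamma<1$. If a stage waited forever, Lemmas 2 and 3 would give a bounded symmetric solution with $z$ bounded away from zero. This contradicts Lemma 4(a), so every stage ends.

At the dates when the stages end, $|\xi_t|$ is bounded away from zero. By Lemmas 2 and 3, the differences between the firms' beliefs tend to zero along a subsequence of these dates. One output is zero at each of them, so $Q_t\to0$ along that subsequence.

Finally, $\bar\nu_t\ge\nu^*(d_\infty)$ infinitely often. Up to $o(1)$, $\bar\nu_t$ is the time average of $(M-1)Q/M$. Hence $\limsup Q_t\ge Q^*(d_\infty)$. □

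We return to constant costs. Even when learning succeeds, a first-order premium makes it slow.

**Theorem 4.** *Let $\gamma>0$, and let $\mu\in(0,1/2)$ solve (5). For every prior from which play converges to equilibrium, there is $c_0>0$ such that*
$$Q^*-Q_t\ge c_0t^{-\mu}\quad\text{for all large }t.$$
*If $\gamma<\gamma^*$ and the firms share a prior, then play converges and $Q^*-Q_t=t^{-\mu+o(1)}$.*

**Remark 3.** For risk-neutral firms with a common prior, eventually $z_{t+1}=(1-L/(\kappa_t+1))z_t$. The gap is then $O(t^{-L})$, with $L=1+(M-1)\rho$. Any positive premium lowers the exponent from $L$ to less than $1/2$.

**Proof.** All outputs are eventually positive. Apply Lemma 1 with $v=-u$. Then $G(v)=0$, $\omega=\Theta+u$, and $v\omega-L=-\Lambda$ for some $\Lambda>1$. By (2),
$$\bar\sigma_{t+1}\ge\Big(1-\frac1{2t}-O(t^{-2})\Big)\bar\sigma_t.\tag{12}$$
In particular, $\bar\sigma_t\ge c_1t^{-1/2}$ for some $c_1>0$.

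Put $\chi_t=\max\{0,-\ell_t/\bar\sigma_t\}$. By (7) and (12),
$$\chi_{t+1}\le\Big(1-\frac{\Lambda-1/2}t+O(t^{-2})\Big)\chi_t+O(t^{-3/2}).$$
Since $\Lambda-1/2>1/2$, induction gives $\chi_t=O(t^{-1/2})$.

Let $p_t=-L\bar z_t+Ct^{-3/2}\bar\sigma_t$, with $C$ large enough to absorb the error in (6). Then
$$p_t\le\big(\omega+O(t^{-1/2})\big)\bar\sigma_t,\qquad p_{t+1}\ge\Big(1-\frac Lt\Big)p_t+\frac{L\Theta-O(t^{-1/2})}t\,\bar\sigma_t.\tag{13}$$
Divide the second inequality by the running product of the factors $1-L/t$, started at a large date. This product is of order $t^{-L}$. The resulting increments are at least a positive multiple of $t^{L-3/2}$, and their sum diverges. Hence $p_t>0$ eventually.

By (5), $L-L\Theta/\omega=\mu$. The two inequalities in (13) therefore give
$$p_{t+1}\ge\big(1-\mu/t-O(t^{-3/2})\big)p_t.$$
Thus $p_t$, and with it $\bar\sigma_t$, is at least a positive multiple of $t^{-\mu}$. By (3),
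$$\frac L{M\rho}(Q^*-Q_t)=\ell_t+\big(\gamma-u+O(t^{-1/2})\big)\bar\sigma_t.\tag{14}$$
Here $\gamma>u$, because (5) gives $N\gamma=u(L/\mu-1)>Nu$. Since $\ell_t\ge-\chi_t\bar\sigma_t$, the lower bound follows.

Now let $\gamma<\gamma^*$, with a common prior. The trajectory is symmetric, so the last step in the proof of Theorem 2 gives convergence without Lemma 3. Also, $|\xi_{t+1}|^2\ge(1-O(1/t))|\xi_t|^2$, so Lemma 2 applies along any sequence of dates, with $K=\infty$. Lemma 4(b) yields $e_t/\sigma_t\to u$, and hence $\ell_t/\sigma_t\to0$. By (2),
$$\sigma_{t+1}^2/\sigma_t^2=1-(2\mu+o(1))/t.$$
Thus $\sigma_t=t^{-\mu+o(1)}$, and (14) completes the proof. □

## 5. Numerical Examples

Consider linear costs, so that $c=0$ and $\rho=1/2$. Table 1 evaluates (4). The values do not depend on $a$, $b$ or $d$.

**Table 1.** The exact threshold under linear costs, to three decimals.

| $M$ | 7 | 8 | 9 | 10 | 19 | 20 | 100 |
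|---|---|---|---|---|---|---|---|
| $\gamma^*$ | 1.990 | 1.799 | 1.652 | 1.535 | 1.017 | 0.987 | 0.408 |

For $\gamma<2$, Corollary 1 applies to every $M\ge2$. The equilibrium is locally asymptotically stable exactly when

- $M\le8$, under 90% expected shortfall ($\gamma\approx1.755$);
- $M\le9$, under 95% value-at-risk ($\gamma\approx1.645$);
- $M\le19$, under mean minus one standard deviation.

In each stable case, play converges from every prior. As $\gamma\to0$, the critical number of firms is asymptotic to $16/\gamma^2$.

For nine firms using 95% value-at-risk, (5) gives $\mu\approx0.365$. The corresponding risk-neutral exponent is $5$.

## 6. Conclusions

Under a variance penalty, the local stability of Bayesian fictitious play is independent of the number of firms. This property fails for every criterion in our class that charges a positive first-order premium. An instability of the Theocharis type returns, driven by the firms' estimates of one another's variability. Formula (4) locates it exactly for $M\ge11$, and for $M\ge7$ with convex costs.

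Two questions remain open. Our results do not decide stability in the range $1/\rho\le\gamma<\gamma^*$, which can be nonempty only for $M\le10$. They also do not decide whether shutdowns can recur forever when costs are exactly constant.
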